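# WAVELET THRESHOLDING IS MINIMAX OVER EVERY DEFORMABLE CLASS OF DENSITIES

Claude

*Autonomous unpublished manuscript*

Wavelet estimators are known to be nearly minimax over many smoothness classes. We show that no smoothness hypothesis is needed. Take any class of densities bounded above and away from zero, even a single density, and enlarge it by all changes of variable whose displacement has a small fixed Lipschitz constant. One tree threshold estimator attains, in quadratic loss and with no logarithmic factor, every polynomial rate slower than $1/n$ that any estimator attains on the enlarged class. The same holds under a weaker local translation condition, which Besov balls of all orders satisfy. The main step bounds the tree complexity of an arbitrary function by the metric entropy of its deformations. Coordinatewise thresholding is universal up to logarithms for $L_{p'}$ loss with $2\le p'<\infty$. No estimator is universal, even up to small powers of $n$, if $p'<2$ or if the deformations must be smoother than Lipschitz.

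*Key words and phrases.* Minimax estimation, adaptation, tree approximation, metric entropy, deformations, instance optimality.

## 1. Introduction

Donoho, Johnstone, Kerkyacharian and Picard (1996), henceforth DJKP, found that thresholding empirical wavelet coefficients estimates a density at nearly the best rate over each of a large family of Besov balls. Many results of this kind have followed. In each, one names a class, bounds its coefficients and constructs a matching lower bound. They leave open how far the phenomenon extends. Which property of the prior information makes wavelets optimal, and can it be stated without reference to wavelets or smoothness?

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For a class $\mathcal F$ of densities put

$$R_n(\mathcal F;p')=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|_{p'}^{p'},\qquad \bar R_n(\mathcal F;p')=\frac1n\sum_{m=1}^nR_m(\mathcal F;p'),$$

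and omit $p'$ when it equals 2. Call $r_n>0$ a *regular rate* if $n^\alpha r_n$ is nondecreasing for some $\alpha<1$. For such a rate, $R_n=O(r_n)$ implies $\bar R_n+\log n/n=O(r_n)$.

Distances are measured in the maximum norm. For $0<\delta\le1/2$, a *$\delta$-deformation* is a map $\phi(x)=x+u(x)$, where $u:\mathbb T^d\to\mathbb R^d$ is $\delta$-Lipschitz. It is a homeomorphism with Jacobian in $[2^{-d},2^d]$. Set

$$\mathcal F^\delta=\Big\{f\circ\phi^{-1}\Big/\!\int f\circ\phi^{-1}:\ f\in\mathcal F,\ \phi\text{ a }\delta\text{-deformation}\Big\}.$$

Let $\mathcal D(M)$ be the set of densities with $1/M\le f\le M$. Our principal result is that one wavelet estimator TT satisfies

$$\sup_{f\in\mathcal F^\delta}E_f\|\mathrm{TT}-f\|_2^2\le C\Big(\bar R_n(\mathcal F^\delta)+\frac{\log n}n\Big)\tag{1}$$

for *every* $\mathcal F$ with $\mathcal F^\delta\subset\mathcal D(M)$. The constant does not depend on $\mathcal F$, and the estimator depends on neither $\mathcal F$ nor $\delta$. When $\mathcal F=\{f\}$, the right side refers to a statistician who is told the density exactly, apart from a distortion of, say, one percent. By (1), this information does not improve the rate of convergence.

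Exact adaptive rates are known on particular scales of classes; see Birgé and Massart (1997), Juditsky (1997), Akakpo (2012) and, for a survey, Lepski (2015). The closest general principle is that of Donoho (1993): thresholding is nearly optimal on classes that are closed under shrinking coefficients and changing their signs. That hypothesis refers to the basis, and it fails for classes such as $\{f\}^\delta$.

A second line of work fixes an estimator and finds the largest class on which it attains a given rate. This gives Besov balls for kernel and projection estimators [Kerkyacharian and Picard (1993); DJKP, Theorem 6] and weak Besov classes for thresholding [Cohen, DeVore, Kerkyacharian and Picard (2001)]. Here the competing estimator is arbitrary. Comparison with an oracle that knows the truth up to a transformation was used for discrete distributions and permutations by Orlitsky and Suresh (2015) and Valiant and Valiant (2016). Mallat (2012) argued that stability to deformations calls for wavelet representations. We know of no earlier minimax theorem of the form (1).

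Section 2 introduces trees and a weak form of deformability suited to higher orders of smoothness. Section 3 defines TT and states the main results, Theorems 1 and 2. Section 4 proves the entropy bound, Theorem 3, on which they rest. Section 5 returns to coordinatewise thresholding and treats losses with $p'\ge2$. Section 6 shows that neither $p'\ge2$ nor the Lipschitz regularity of the deformations can be given up.

Throughout, $c$ and $C$ are positive constants that depend only on $d$, $\delta$, $M$, the loss and the fixed ingredients of the estimators. They may change from line to line.

## 2. Trees, wavelets and deformations

### 2.1. *Piecewise polynomial wavelets*

Fix an integer $\kappa\ge0$. For a cube $Q$, with side $\ell(Q)$ and volume $|Q|$, let

$$e(f,Q)=\min_{\deg P\le\kappa}\int_Q(f-P)^2 .$$

A *tree* is a finite set $T$ of dyadic subcubes of $[0,1)^d$ that contains all ancestors of its members. Its *cells* are the maximal dyadic cubes not in $T$. Let $V_T$ be the space of functions that are polynomials of degree at most $\kappa$ on each cell, and let $f_T$ be the orthogonal projection of $f$ on $V_T$.

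Splitting a cell $Q$ adds to $V_T$ a space spanned by finitely many orthonormal wavelets [Alpert (1993)]; for $\kappa=0$ they are Haar functions. Let $b(Q)$ be the sum of the squared coefficients of $f$ on these wavelets. Then

$$e(f,Q)=\sum_{Q'\subseteq Q}b(Q'),\qquad \|f-f_T\|_2^2=\sum_{Q\notin T}b(Q).$$

The *tree complexity* of $f$ is

$$K_\kappa(f,\lambda)=\min_T\{\|f-f_T\|_2^2+\lambda\,\#T\},\qquad\lambda>0.$$

Let $K^*_\kappa$ be the maximum of $K_\kappa$ over the $2^d$ dyadic grids with origins $\iota\in\{0,1/3\}^d$.

We shall use Whitney's inequality [Brudnyi (1970)], combined with the usual dilation bound for moduli of smoothness. If $1\le s<\infty$ and $f\in L_s(Q)$, there is a vector $h$ with $|h|\le\delta\ell(Q)$ such that

$$\int|\Delta_h^{\kappa+1}f|^s\ge c\min_{\deg P\le\kappa}\int_Q|f-P|^s.\tag{2}$$

Here $\Delta_hf=f(\cdot+h)-f$, and the first integral is over those $x$ for which the segment from $x$ to $x+(\kappa+1)h$ lies in $Q$.

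### 2.2. *Local translations*

Lipschitz deformations destroy smoothness beyond the first order. The next definition retains only their ability to move separate pieces of a function independently.

A finite family of cubes $Q_i$, with centers $x_i$ and sides $\ell_i\le1/8$, is *separated* if $|x_i-x_{i'}|\ge4(\ell_i+\ell_{i'})$ for $i\ne i'$. A *displacement* of the family is a list of vectors $t_i$ with

$$|t_i-t_{i'}|\le\delta|x_i-x_{i'}|.$$

The concentric doubles $2Q_i$ are disjoint, and so are their translates $2Q_i+t_i$.

**DEFINITION.** Write $\mathcal F\prec\mathcal G$ if, for every $f\in\mathcal F$, every separated family and every displacement, there are $g\in\mathcal G$, a number $\gamma\in[\delta,1/\delta]$ and polynomials $P_i$ of degree less than $\kappa$ such that

$$\gamma\, g(x+t_i)=f(x)+P_i(x)\quad\text{for almost all }x\in Q_i\text{ and all }i.\tag{3}$$

For $\kappa=0$ the $P_i$ vanish. Nothing is required of $g$ outside the displaced cubes.

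**LEMMA 1.** (a) *For $\kappa=0$ and any $\mathcal F$, we have $\mathcal F\prec\mathcal F^{\delta/3}\prec\mathcal F^\delta$, with $2^{-d-2}\delta$ in place of $\delta$ in the definition of $\prec$.*

(b) *Let $0<\sigma<\kappa$, $1\le p,q\le\infty$ and $M\ge2$. Let $\mathcal F$ consist of the densities $f\le M$ for which $f-1$ lies in a given centered ball of the Besov space $B_{\sigma pq}$. Then $\mathcal F\prec\mathcal F\cap\mathcal D(2)$ for small enough $\delta$.*

**PROOF.** (a) The field equal to $t_i$ on $Q_i$ is $(\delta/3)$-Lipschitz. It extends to $\mathbb T^d$, coordinate by coordinate, with the same constant. This gives (3) with $\gamma=\int f\circ\phi^{-1}$. A composition of two $(\delta/3)$-deformations is a $\delta$-deformation.

(b) Let $P_i$ be the projection of $f$ on polynomials of degree less than $\kappa$ in $L_2(2Q_i)$. Let $\chi_i$ be a standard smooth cutoff, equal to 1 on $Q_i$ and supported in $2Q_i$. Consider the linear map

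$$Lf=\sum_i[\chi_i(f-P_i)](\cdot-t_i).$$

It is bounded on $L_p$ and $L_\infty$ and, by the Bramble–Hilbert lemma, on $W_p^\kappa$, uniformly in the family and the displacement. It is therefore bounded on the real interpolation space $B_{\sigma pq}$. Take $g=1+\gamma^{-1}(Lf-\int Lf)$ with $\gamma$ a large constant. □

### 2.3. *Changing the grid*

The following is a version of the one-third trick of harmonic analysis [see Mei (2003)]. Let $E_Q$ denote either the concentric dilate $AQ$, for a fixed $A\ge1$, or the set $\phi^{-1}(Q)$, for a fixed deformation $\phi$.

**LEMMA 2.** *Let $T^\iota$ be a tree in the grid with origin $\iota$, for each $\iota\in\{0,1/3\}^d$. The dyadic cubes $Q$ for which $E_Q$ lies in no open cell of any $T^\iota$ form a tree $T$, and $\#T\le C(1+\sum_\iota\#T^\iota)$.*

**PROOF.** The sets $E_Q$ increase with $Q$, so $T$ contains the ancestors of its members. The sets $2^{-j}\mathbb Z$ and $1/3+2^{-j}\mathbb Z$ are $2^{-j}/3$ apart, so any shorter interval misses one of them. Hence, apart from boundedly many large $Q$, each $E_Q$ lies in an open cube $R$ of some grid $\iota$ with $\ell(R)\asymp\ell(Q)$. If $Q\in T$, then $R\in T^\iota$. Each $R$ arises from boundedly many $Q$. □

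Apply this with $\kappa=0$, $E_Q=\phi^{-1}(Q)$ and optimal trees $T^\iota$. For each cell $Q$ of $T$, some $f_{T^\iota}$ is constant on $\phi^{-1}(Q)$, so that

$$e(f\circ\phi^{-1},Q)\le2^d\sum_\iota\int_{\phi^{-1}(Q)}(f-f_{T^\iota})^2 .$$

Summing over the cells gives

$$K_0(g,\lambda)\le C\{K_0^*(f,\lambda)+\lambda\}\qquad\text{for all }g\in\{f\}^\delta.\tag{4}$$

## 3. Tree threshold estimators

Let $\hat f_T\in V_T$ be the projection estimator, defined by $\langle\hat f_T,v\rangle=n^{-1}\sum_iv(X_i)$ for $v\in V_T$. Let $\hat b(Q)$ be the empirical version of $b(Q)$. Call $Q$ *crowded* if it contains more than $2Mn|Q|$ observations, and call a tree *admissible* if none of its members is crowded. Define

$$\mathrm{TT}=\hat f_{\hat T},\qquad \hat T\in\operatorname*{arg\,max}_{T\text{ admissible}}\ \sum_{Q\in T}\Big(\hat b(Q)-\frac\Gamma n\Big),$$

where $\Gamma=\Gamma(d,\kappa,M)$ is a sufficiently large constant.

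A cube of volume less than $1/(2Mn)$ is empty or crowded. Hence $\hat T$ is found by one pruning pass over $O(n)$ cubes. Estimators of this type go back to Engel (1994) and Donoho (1997). Excluding crowded cubes allows cells as small as $1/n$ without a logarithmic penalty.

**THEOREM 1.** *Let $\kappa\ge0$, and let $\mathcal F$ be any class with $\mathcal F^\delta\subset\mathcal D(M)$. Then*

$$\sup_{f\in\mathcal F^\delta}E_f\|\mathrm{TT}-f\|_2^2\le C\sup_{f\in\mathcal F}\Big\{K_0^*\Big(f,\frac1n\Big)+\frac1n\Big\}\le C'\Big(\bar R_n(\mathcal F^\delta)+\frac{\log n}n\Big).$$

**THEOREM 2.** *Let $\mathcal F$ be a class of densities bounded by $M$. Suppose that $\mathcal F\prec\mathcal G\prec\mathcal H$ and $\mathcal G\subset\mathcal H\subset\mathcal D(M)$. Then*

$$\sup_{f\in\mathcal F}E_f\|\mathrm{TT}-f\|_2^2\le C\sup_{f\in\mathcal F}\Big\{K_\kappa^*\Big(f,\frac1n\Big)+\frac1n\Big\}\le C'\Big(\bar R_n(\mathcal H)+\frac{\log n}n\Big).$$

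**COROLLARY.** *Let $\mathcal F^\delta\subset\mathcal D(M)$ and let $r_n$ be a regular rate. The following are equivalent:*

1. *Some sequence of estimators has quadratic risk $O(r_n)$ uniformly on $\mathcal F^\delta$.*
2. *$\sup_{f\in\mathcal F}K_0^*(f,1/n)=O(r_n)$.*
3. *TT has quadratic risk $O(r_n)$ uniformly on $\mathcal F^\delta$.*

**REMARKS.**

1. The corollary is a counterpart, for arbitrary estimators, of Theorem 6 of DJKP. The deformable classes on which a given rate is attainable are exactly those bounded in one tree approximation space. That space does not depend on $\delta$.

2. For many $\mathcal F$, the class $\mathcal F^\delta$ lies in a class of the same kind with other constants. Examples are densities of bounded variation, densities that are Lipschitz between Lipschitz surfaces, and densities on the circle with a bounded number of modes. No convexity is needed.

3. Theorem 2 applies with $\mathcal G=\mathcal H\subset\mathcal F$ whenever $\mathcal F\prec\mathcal F\cap\mathcal D(M)$. By Lemma 1(b), the known exact adaptation over Besov balls in quadratic loss is a special case.

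4. Other methods can beat isotropic wavelets by exploiting anisotropy, additivity or smooth edges. By Theorem 1, no such gain in rate survives an arbitrarily small Lipschitz uncertainty about the coordinates.

5. As in DJKP, the estimator uses an upper bound $M$. The lower bound on the densities serves to compare Kullback–Leibler divergence with squared $L_2$ distance. We make no claim without it.

The upper bounds follow from an oracle inequality of a familiar kind.

**PROPOSITION 1.** *For every density $f\le M$,*

$$E_f\|\mathrm{TT}-f\|_2^2\le C\{K_\kappa(f,1/n)+1/n\}.$$

**PROOF.** *Stochastic term.* Put $z_T=\hat f_T-f_T$. If $T$ is admissible, each cell $Q$ contains at most $2^{d+1}Mn|Q|$ observations. Hence $\|z_T\|_\infty\le C_0$.

Fix $T$ and $\rho>0$. The set $\{v\in V_T:\|v\|_2=\rho,\ \|v\|_\infty\le C_0\}$ contains a $(\rho/2)$-net of size at most $5^{\dim V_T}$. If $T$ is admissible and $\|z_T\|_2\ge\rho$, then $\rho z_T/\|z_T\|_2$ belongs to this set. Some point $v$ of the net then satisfies

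$$n^{-1}\sum_iv(X_i)-E_fv(X_1)=\langle z_T,v\rangle\ge\rho^2/2 .$$

By Bernstein's inequality, this has probability at most $5^{\dim V_T}e^{-cn\rho^2}$. We have $\dim V_T\le C(1+\#T)$, and there are at most $C^t$ trees of size $t$. A union bound shows that, for a suitable $C_1$,

$$\zeta=\sup_{T\text{ admissible}}\big(n\|z_T\|_2^2-C_1\#T\big)_+\quad\text{satisfies}\quad E\zeta\le C.$$

*Crowding.* Let $T^*$ attain $K_\kappa(f,1/n)$, and let $T'$ be its largest admissible subtree. Then

$$\|f-f_{T'}\|_2^2\le\|f-f_{T^*}\|_2^2+M^2\sum_{Q\in T^*}|Q|\,I\{Q\text{ crowded}\}.$$

By Chebyshev's inequality, $Q$ is crowded with probability at most $1/(Mn|Q|)$. Hence

$$Y=\|f-f_{T'}\|_2^2+(\#T'+\zeta)/n$$

has expectation at most $C\{K_\kappa(f,1/n)+1/n\}$.

*Comparison.* Put $T_+=\hat T\setminus T'$, $T_-=T'\setminus\hat T$ and $z=z_{\hat T\cup T'}$, and extend $b$ and $\hat b$ additively to sets of cubes. Comparing $\hat T$ with the admissible trees $\hat T\cap T'$ and $\hat T\cup T'$ gives

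$$\hat b(T_+)\ge\Gamma\#T_+/n,\qquad\hat b(T_-)\le\Gamma\#T_-/n.$$

We also have

$$\hat b(T_+)\le2b(T_+)+2\|z\|_2^2,\qquad b(T_+)\le Y,\qquad\|z\|_2^2\le C_1\#T_+/n+CY.$$

For $\Gamma\ge4C_1$ it follows that $\#T_+/n\le CY$, and so $\|z\|_2^2\le CY$. Then $b(T_-)\le2\hat b(T_-)+2\|z\|_2^2\le CY$. Finally,

$$\|\mathrm{TT}-f\|_2^2\le\|z\|_2^2+b(T_-)+\|f-f_{T'}\|_2^2\le CY.\qquad\square$$

## 4. Lower bounds

The central result involves no probability model, and its constant depends only on $d$, $\kappa$ and $\delta$.

**THEOREM 3.** *Let $f\in L_2$ and $\mathcal G\subset\mathcal H\subset L_2$. Suppose that $\{f\}\prec\mathcal G\prec\mathcal H$, always with $\gamma=1$ in (3). If $\mathcal H$ is covered by $e^H$ balls of radius $\epsilon$ in $L_2$, then*

$$K^*_\kappa(f,\lambda)\le C\{\epsilon^2+\lambda(H+1)\}\qquad\text{for all }\lambda>0 .$$

**REMARK.** Taking $\lambda=\epsilon^2/(H+1)$ yields a tree with $C(H+1)$ nodes that approximates $f$ within $C\epsilon$. Cohen, Dahmen, Daubechies and DeVore (2001) showed that tree approximation matches the entropy of Besov balls. Theorem 3 gives such a bound for every function, in terms of the entropy of its own deformations.

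The hypotheses are invariant under translation and scaling. It therefore suffices to treat the standard grid and $\lambda=1$. Put $\Phi=\epsilon^2+H+1$.

The proof has three parts. Small independent translations show that a function has at most $C\Phi$ significant features. A tree must also pay for the paths leading to these features, and nested translations show that their positions carry a matching amount of entropy. Finally, a duality argument reduces an arbitrary function to a separated family of features.

### 4.1. *The number of features*

**LEMMA 3.** *For every $g\in\{f\}\cup\mathcal G$ and every separated family,*

$$\sum_i\min\{e(g,Q_i),1\}\le C\Phi .$$

**PROOF.** Choose $h_i$ as in (2), with $s=2$, for $g$ and $Q_i$. For $\xi_i\in\{0,1\}$, the vectors $\xi_ih_i$ form a displacement. Let $g_\xi\in\mathcal H$ be given by (3).

Suppose that $\xi_i=0$ and $\xi_i'=1$. On $Q_i\cap(Q_i+h_i)$, the difference $g_\xi-g_{\xi'}$ equals $g-g(\cdot-h_i)$ plus a polynomial of degree less than $\kappa$. Applying $\Delta_{h_i}^\kappa$ removes the polynomial and leaves a translate of $\Delta_{h_i}^{\kappa+1}g$. With $w_i=\min\{e(g,Q_i),1\}$, inequality (2) gives

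$$\|g_\xi-g_{\xi'}\|_2^2\ge c\sum_iw_iI\{\xi_i\ne\xi'_i\}.$$

One ball of the cover contains $g_\xi$ for a proportion at least $e^{-H}$ of all $\xi$. Fix $\xi'$ among these and let $\xi$ be uniform. By the exponential Markov inequality,

$$e^{-H}\le P\Big(\sum_iw_iI\{\xi_i\ne\xi_i'\}\le C\epsilon^2\Big)\le e^{C\epsilon^2}\prod_i\frac{1+e^{-w_i}}2\le\exp\Big(C\epsilon^2-\frac14\sum_iw_i\Big).\qquad\square$$

**LEMMA 4.** *Fix $F\in\mathcal G$ and finitely many side lengths, all at most $1/8$. There is a set $Z$ of at most $C\Phi$ points with the following property. If a cube $Q$ has one of these sides and $e(F,Q)\ge1/4$, then its center is within $8\ell(Q)$ of $Z$.*

**PROOF.** Among such cubes, repeatedly select a smallest one that is separated from those already selected. By Lemma 3 this stops after at most $C\Phi$ steps. Let $Z$ be the set of selected centers. Any cube in question fails to be separated from some selected cube that is no larger than itself. □

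### 4.2. *The positions of the features*

Let $Q_1,\dots,Q_k$ be separated. For $S\subset\{1,\dots,k\}$, let $T(S)$ be the tree of dyadic cubes $R$ such that $x_i\in R$ and $\ell(R)\ge\ell_i$ for some $i\in S$.

For a nonempty set $I$ of indices, define its diameter and its gap by

$$D_I=\max\{\ell_i,\ |x_i-x_{i'}|:i,i'\in I\},\qquad G_I=\min\{|x_i-x_{i'}|:i\in I,\ i'\notin I\},$$

with $G_I=1/2$ for the full set. Call $I$ a *cluster* if $G_I\ge\Lambda D_I$, where $\Lambda=(300/\delta)^2$. Let $x_I$ be the center of one of its cubes.

Two clusters are disjoint or nested, since otherwise $G_{I'}\le D_I<G_I\le D_{I'}<G_{I'}$. Hence there are at most $2k$ clusters, and

$$G_I\le D_{I'}\le G_{I'}/\Lambda\qquad\text{if }I\subsetneq I'.\tag{5}$$

The next estimate is of a type used for quadtrees [compare Bern, Eppstein and Gilbert (1994)].

**LEMMA 5.** *We have $\#T(S)\le C\{1+k+\sum_I\log(G_I/D_I)\}$, the sum being over the clusters that meet $S$.*

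**PROOF.** Let $R\in T(S)$ have side $\rho=2^{-m}$, and choose $i\in S$ with $x_i\in R$ and $\ell_i\le\rho$. Discarding boundedly many $R$, we may assume that $8\Lambda\rho\le1$.

Suppose first that no center has distance from $x_i$ in $(\rho,4\Lambda\rho]$. The set $I=\{i':|x_{i'}-x_i|\le\rho\}$ then has $D_I\le2\rho$, by separation, and $G_I\ge2\Lambda\rho$. So $I$ is a cluster that meets $S$. Moreover $D_I/2\le\rho\le G_I$, and $R$ is within $\rho$ of $x_I$. A given cluster arises in this way from at most $C\log(G_I/D_I)$ cubes.

For the other case, choose nested maximal $2^{-j}$-separated subsets $N_0\subset N_1\subset\cdots$ of the centers. If $\rho<|x_{i'}-x_i|\le4\Lambda\rho$, then $x_i$ and $x_{i'}$ are within $\rho/4$ of two distinct points of $N_{m+2}$. These points are less than $8\Lambda\rho$ apart. They cannot both lie in $N_{m-a}$, where $a=\lceil\log_2(8\Lambda)\rceil$.

Thus some center within $8\Lambda\rho$ of $R$ first enters the sets $N_j$ at an index in $(m-a,m+2]$. Each center plays this role for boundedly many $R$. □

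**PROPOSITION 2.** *Let $Q_1,\dots,Q_k$ be separated, with $e(f,Q_i)\ge1$ for all $i$. There is a set $S$ of indices such that*

$$\#T(S)\le C\Phi\qquad\text{and}\qquad\sum_{i\notin S}e(f,Q_i)\le16\epsilon^2 .$$

**PROOF.** By Lemma 3, $k\le C\Phi$.

*Moving the clusters.* For each cluster $I$ put $a_I=\delta G_I/10$. Let $U_I$ be the set of vectors along the first axis whose first coordinate is one of $0,30D_I,60D_I,\dots$ and is at most $a_I$. Then

$$\#U_I\ge\frac{\delta G_I}{300D_I}\ge(G_I/D_I)^{1/2}.\tag{6}$$

By (5), gaps grow geometrically along nested clusters. A cluster that contains exactly one of $i$ and $i'$ has gap at most $|x_i-x_{i'}|$. Therefore

$$\sum_{I\text{ containing exactly one of }i,i'}a_I\le\tfrac25\,\delta|x_i-x_{i'}|,\qquad\sum_{I':\,i\in I'\subsetneq I}a_{I'}\le D_I.\tag{7}$$

For $\omega=(\omega_I)\in\prod_IU_I$, put $t_i=\sum_{I\ni i}\omega_I$. By (7) this is a displacement. Let $g_\omega\in\mathcal G$ be given by (3).

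*Slots.* The *slots* of $I$ are the balls of radius $10D_I$ centered at the points

$$x_I+\sum_{I'\supsetneq I}\omega_{I'}+v,\qquad v\in U_I.$$

They are disjoint, and they depend only on the moves of the clusters that strictly contain $I$. Call the slot with $v=\omega_I$ *occupied* and the others *vacant*.

By the second bound in (7), the occupied slot contains the ball of radius $8\ell_i$ about $x_i+t_i$ for every $i\in I$. By the same bound and (5), it contains every slot of every cluster strictly inside $I$.

If $I$ and $I'$ are disjoint, put $\rho=|x_I-x_{I'}|\ge\max(G_I,G_{I'})$. By the first bound in (7), the centers of their slots are at least $\rho/2$ apart, while the radii are at most $10\rho/\Lambda$. We conclude that, for each $\omega$, *all vacant slots of all clusters are pairwise disjoint*.

*Approximation.* Choose a $2\epsilon$-net of $\mathcal G$ that lies in $\mathcal G$ and has at most $e^H$ members. Let $F_\omega$ be a member within $2\epsilon$ of $g_\omega$, and put

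$$S_\omega=\{i:\ e(F_\omega,Q_i+t_i)\ge1/4\}.$$

We have $e(g_\omega,Q_i+t_i)=e(f,Q_i)\ge1$. Hence, for $i\notin S_\omega$, the distance between $g_\omega$ and $F_\omega$ in $L_2(Q_i+t_i)$ is at least $\frac12e(f,Q_i)^{1/2}$. The displaced cubes are disjoint, so

$$\sum_{i\notin S_\omega}e(f,Q_i)\le16\epsilon^2.$$

*Counting.* Some pair $(F,S)$ equals $(F_\omega,S_\omega)$ for a proportion at least $e^{-H}2^{-k}$ of all $\omega$. Consider only these $\omega$. Let $Z$ be the set given by Lemma 4 for $F$ and the sides $\ell_i$. If a cluster meets $S$, its occupied slot meets $Z$.

For each such cluster $I$, let $\nu_I$ be the number of vacant slots that meet $Z$ and precede the occupied slot. Since the vacant slots are disjoint, $\sum_I\nu_I\le\#Z$. The list $(\nu_I)$ therefore takes at most $2^{\#Z+2k}$ values.

This list determines $\omega_I$ for every cluster that meets $S$. Indeed, proceed from larger clusters to smaller ones. The moves already found determine the slots of $I$, and the occupied slot is number $\nu_I+1$ among those that meet $Z$. Consequently

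$$e^{-H}2^{-k}\le2^{\#Z+2k}\prod_{I\cap S\ne\emptyset}(\#U_I)^{-1}.$$

By (6), $\sum_{I\cap S\ne\emptyset}\log(G_I/D_I)\le2(H+3k+\#Z)\le C\Phi$. Lemma 5 completes the proof. □

### 4.3. *Completion of the proof of Theorem 3*

The features of a general function are nested rather than separated. The next lemma shows that a fixed proportion of the tree complexity is nevertheless carried by disjoint cubes.

**LEMMA 6.** *There are a finite family $\mathcal A$ of disjoint dyadic cubes and weights $0<w(Q)\le e(f,Q)$ such that*

$$\sum_{Q\in\mathcal A}w(Q)\ge\tfrac13K_\kappa(f,1),\qquad\sum_{Q\in\mathcal A\cap T}w(Q)\le2\,\#T\quad\text{for every tree }T.$$

**PROOF.** Assume that $K=K_\kappa(f,1)>0$. Work with finitely many levels, chosen so that the sum of $b$ over the omitted levels is at most $K/3$. Let $\mu$ have the largest total mass $m$ among measures on the retained cubes that satisfy

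$$0\le\mu(Q)\le b(Q)\ \text{ for all }Q,\qquad\mu(T)\le\#T\ \text{ for all trees }T.$$

The trees with $\mu(T)=\#T$ are closed under union, by inclusion and exclusion. Let $T_0$ be the largest. Outside $T_0$ we have $\mu=b$, since otherwise $\mu$ could be increased. Hence $m\ge2K/3$.

Put $w(Q)=\sum_{Q'\subseteq Q}\mu(Q')$, and consider only cubes with $w>0$. Define

$$\tau(Q)=\sum_{R\supseteq Q}\frac1{w(R)},\qquad T_1=\{Q:\tau(Q)\le1/2\}.$$

Then $T_1$ is a tree, and

$$\mu(T_1)\le\#T_1=\sum_Q\mu(Q)\sum_{R\in T_1,\,R\supseteq Q}\frac1{w(R)}\le\frac m2 .$$

Let $\mathcal A$ consist of the cells of $T_1$ with $w>0$. Their total weight is $m-\mu(T_1)\ge K/3$. Since $\tau>1/2$ on $\mathcal A$, any tree $T$ satisfies

$$\sum_{Q\in\mathcal A\cap T}w(Q)\le2\sum_{Q\in\mathcal A\cap T}w(Q)\tau(Q)\le2\sum_{R\in T}\frac1{w(R)}\sum_{Q\in\mathcal A,\,Q\subseteq R}w(Q)\le2\,\#T.\qquad\square$$

Disjoint cubes may touch. The following lemma, proved in the Appendix, provides room to move them.

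**LEMMA 7.** *Every dyadic cube $Q$ contains a separated family $\mathcal W_Q$ such that $\sum_{W\in\mathcal W_Q}e(f,W)\ge c\,e(f,Q)$, and the center of each $W$ is at least $8\ell(W)$ from the boundary of $Q$.*

Take $\mathcal A$ from Lemma 6. The union of the families $\mathcal W_Q$, $Q\in\mathcal A$, is separated. By Lemma 3, its members with $e(f,W)<1$ have total energy at most $C\Phi$. Apply Proposition 2 to the other members to obtain $S$.

If $Q\in\mathcal A$ is not in $T(S)$, then no member of $\mathcal W_Q$ belongs to $S$. Therefore

$$\tfrac13K_\kappa(f,1)\le2\,\#T(S)+C\sum_{W\notin S}e(f,W)\le C\Phi .$$

This proves Theorem 3. □

### 4.4. *Proof of Theorems 1 and 2*

We pass from risk to entropy by Fano's lemma, as in Birgé (1983) and Yang and Barron (1999).

**LEMMA 8.** *Let $\mathcal H\subset\mathcal D(M)$ and $\epsilon^2=64R_n(\mathcal H)+1/n$. Then $\mathcal H$ is covered by $e^H$ balls of radius $\epsilon$, where $H\le C\{n\bar R_n(\mathcal H)+\log n\}$.*

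**PROOF.** For $\rho\ge\epsilon$, let $m(\rho)\le n$ be the least $m\ge1$ with $R_m(\mathcal H)\le\rho^2/64$. Consider $N$ members of $\mathcal H$ that are more than $\rho/2$ apart and lie within $\rho$ of some $f_0\in\mathcal H$.

From $m(\rho)$ observations these can be identified with error probability at most $1/2$, by Markov's inequality. Each has Kullback–Leibler divergence at most $M\rho^2$ from $f_0$. Fano's lemma gives

$$\log N\le2Mm(\rho)\rho^2+2\log2 .$$

The same bound thus holds for the number of balls of radius $\rho/2$, centered in $\mathcal H$, that are needed to cover the part of $\mathcal H$ within $\rho$ of $f_0$.

Use this for $\rho=2\epsilon,4\epsilon,\dots$, stopping once $\rho$ exceeds the diameter of $\mathcal H$. There are $O(\log n)$ such values, and

$$\sum_\rho m(\rho)\rho^2\le\sum_\rho\rho^2+\sum_{m=1}^n\ \sum_{\rho^2<64R_m(\mathcal H)}\rho^2\le C+C\sum_{m=1}^nR_m(\mathcal H).\qquad\square$$

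The first inequality of Theorem 2 is Proposition 1. For the second, put

$$\mathcal G'=\{\gamma g:\ g\in\mathcal G,\ \delta\le\gamma\le\delta^{-1}\},\qquad\mathcal H'=\{\gamma h:\ h\in\mathcal H,\ \delta^2\le\gamma\le\delta^{-2}\}.$$

For $f\in\mathcal F$ we have $\{f\}\prec\mathcal G'\prec\mathcal H'$ with the factor in (3) equal to 1. With $\epsilon$ and $H$ as in Lemma 8, the class $\mathcal H'$ is covered by $C\sqrt n\,e^H$ balls of radius $C\epsilon$. Apply Theorem 3 with $\lambda=1/n$, and use $R_n\le\bar R_n$.

The first inequality of Theorem 1 follows from Proposition 1, the bound $K_\kappa\le K_0$ and (4). The second follows from Lemma 1(a) and Theorem 2 with $\kappa=0$. □

## 5. Coordinatewise thresholding and other losses

Take a periodized orthonormal tensor basis of bounded, compactly supported wavelets with $\kappa+1$ vanishing moments. Let $E_j$ be the projection on the $j$th multiresolution space. Choose $A$ so that the wavelets indexed by a cube $Q$ of level $j$ are supported in $AQ$, and $E_jf$ on $Q$ depends only on $f$ in $AQ$. Write $\beta_Q$ for the vector of coefficients of $f$ on these wavelets.

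Let TW be the following form of the DJKP estimator. It keeps the constant term, and it keeps an empirical coefficient $\hat\beta$ of level $j$ when

$$2^{jd}\le n/\log n\qquad\text{and}\qquad|\hat\beta|>\Gamma'\sqrt{\log n/n}.$$

Here $\Gamma'$ is a large constant depending on $M$, $p'$ and the basis.

**THEOREM 4.** (a) *Under the hypotheses of Theorem 2,*

$$\sup_{f\in\mathcal F}E_f\|\mathrm{TW}-f\|_2^2\le C\log n\,\{\bar R_n(\mathcal H)+\log n/n\}.$$

(b) *For $2\le p'<\infty$ and every $f\in\mathcal D(M)$,*

$$E_f\|\mathrm{TW}-f\|_{p'}^{p'}\le C(\log n)^{3p'/2}\{R_n(\{f\}^\delta;p')+n^{-p'/2}\}.$$

**PROOF.** At the levels in use, Bernstein's inequality shows that $|\hat\beta-\beta|$ exceeds half the threshold with probability at most $2n^{-c\Gamma'}$, and it never exceeds $C\sqrt n$. At higher levels $|\beta|\le C\sqrt{\log n/n}$. So every thresholded coefficient $\tilde\beta$ satisfies

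$$E|\tilde\beta-\beta|^{p'}\le C\min\{|\beta|,\sqrt{\log n/n}\}^{p'}+Cn^{-2p'},\tag{8}$$

where the last term is needed only at the levels in use.

(a) Apply Lemma 2 with $E_Q=AQ$ and trees $T^\iota$ that attain $K_\kappa(f,1/n)$ in their grids. Write $K^*=K^*_\kappa(f,1/n)$. The resulting tree has $\#T\le C(1+nK^*)$.

For $Q\notin T$, the vanishing moments show that $\beta_Q$ is also the coefficient vector of some $f-f_{T^\iota}$. Bessel's inequality then gives $\sum_{Q\notin T}|\beta_Q|^2\le CK^*$.

By (8), the members of $T$ at the levels in use contribute at most $C\#T\log n/n$ to the risk. The other members of $T$ lie within at most $\#T$ cubes $Q$ of the first unused level. The coefficients within each such $Q$ have total energy at most $\int_{AQ}f^2\le C\log n/n$. The risk is thus at most $C\log n\,(K^*+1/n)$, and Theorem 2 applies.

(b) Put $r=R_n(\{f\}^\delta;p')+n^{-p'/2}$.

*Hypercubes of deformations.* Let $u_i$ be $\delta$-Lipschitz fields supported in disjoint cubes, and put $v_i=f\circ(\mathrm{id}+u_i)^{-1}-f$. We claim that

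$$\max_i\|v_i\|_2^2\le C/n\quad\text{implies}\quad\sum_i\|v_i\|_{p'}^{p'}\le C'r.\tag{9}$$

For $\xi_i\in\{0,1\}$, the field $\sum\xi_iu_i$ is $\delta$-Lipschitz. Put $g_\xi=f+\sum\xi_iv_i$ and $J_\xi=\int g_\xi$, so that $g_\xi/J_\xi\in\{f\}^\delta$. Changing one $\xi_i$ changes the law of the sample by a bounded Kullback–Leibler divergence. By Assouad's lemma, every estimator of $g_\xi$ has average risk at least $c\sum\|v_i\|_{p'}^{p'}$ when $\xi$ is uniform.

On the other hand, $\sum_i(\int v_i)^2\le C/n$. Khintchine's inequality therefore gives $E|J_\xi-EJ_\xi|^{p'}\le Cn^{-p'/2}$. Multiplying a nearly minimax density estimator by $EJ_\xi$ yields an estimator of $g_\xi$ with average risk at most $Cr$. This proves (9).

*Local moves.* For a small dyadic cube $Q$, take $u=h\chi$. Here $\chi$ equals 1 on $AQ$, vanishes outside $3AQ$ and has Lipschitz constant $1/\ell(AQ)$, and $|h|\le\delta\ell(AQ)$. The corresponding $v$ satisfies $v(x+h)=-\Delta_hf(x)$ on $AQ$. By (2) with $\kappa=0$, for either $s=2$ or $s=p'$ we can choose $h$ so that

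$$\|v\|_s\ge c\inf_{a\in\mathbb R}\|f-a\|_{L_s(AQ)}.\tag{10}$$

Each level splits into boundedly many families within which the cubes $3AQ$ are disjoint.

*Detail terms.* With $s=2$, (10) gives $\|v\|_2\ge c|\beta_Q|$. The norm $\|v\|_2$ is continuous in $h$: this is clear for continuous $f$ and follows in general by density. Shortening $h$, we can arrange that $\|v\|_2=\min\{c|\beta_Q|,n^{-1/2}\}$.

Because $p'\ge2$, Hölder's inequality gives $\|v\|_{p'}^{p'}\ge c|Q|^{1-p'/2}\|v\|_2^{p'}$. By (9),

$$\sum_{Q\text{ of level }j}|Q|^{1-p'/2}\min\{|\beta_Q|,n^{-1/2}\}^{p'}\le Cr .$$

For the boundedly many coarse levels this bound is trivial. By (8) and the bounded overlap of the supports, the error at each level has $p'$th moment at most $C(\log n)^{p'/2}r$.

*Bias term.* Let $j_1$ be the first level with $2^{j_1d}\ge n$. At this level $\|v\|_2^2\le C/n$ holds automatically. Using (10) with $s=p'$, and then (9),

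$$\|f-E_{j_1}f\|_{p'}^{p'}\le C\sum_{Q\text{ of level }j_1}\inf_a\|f-a\|_{L_{p'}(AQ)}^{p'}\le Cr.$$

Minkowski's inequality over the $O(\log n)$ coarser levels completes the proof. □

## 6. Limits of adaptation

Over Besov balls, thresholding is nearly optimal for every $p'\ge1$. Over all deformable classes, there is a transition at $p'=2$. There is a second transition at Lipschitz regularity. For $s>1$, let $\{f\}^{\delta,s}$ be defined like $\{f\}^\delta$, with $u$ further restricted to the unit ball of the Hölder space $C^s$.

**THEOREM 5.** *Let $\delta\le1/10$, $1\le p'<2$ and $s>1$. There is $\eta>0$ such that the following hold for all large $n$ and every estimator $\hat f$.*

(a) *For some $f\in\mathcal D(3)$,*

$$E_f\|\hat f-f\|_{p'}^{p'}\ge n^\eta\{\bar R_n(\{f\}^\delta;p')+n^{-p'/2}\}.$$

(b) *For some $f\in\mathcal D(3)$,*

$$E_f\|\hat f-f\|_2^2\ge n^\eta\{\bar R_n(\{f\}^{\delta,s})+\log n/n\}.$$

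**PROOF.** Let $k=\lceil n^a\rceil$, where $0<a<(1-p'/2)/(2d+3)$, and put $\theta=(k^d/n)^{1/2}$. Let $b_\xi$ be a sum of smooth bumps with mean zero, height $\theta$ and signs $\xi$, one in each of the $k^d$ cubes of side $1/k$. Its Lipschitz constant is at most $Ck\theta$.

(a) We add small markers that reveal the deformation and cost little in $L_{p'}$. Center a cube of volume $k^2/n$ at each nonzero point of the grid $k^{-2}\mathbb Z^d/\mathbb Z^d$. These markers have side $o(k^{-2})$, and their union $V$ has volume at most $k^{2d+2}/n$. Put

$$f_\xi=\frac{1+b_\xi+I_V}{1+|V|}.$$

By Assouad's lemma, $\hat f$ has risk at least $c\theta^{p'}$ at some $f=f_\xi$.

Now suppose that $f$ is known, $\phi$ is unknown and there are $m\ge n/k$ observations. The deformed density is $2+o(1)$ on $\phi(V)$ and $1+o(1)$ elsewhere. Divide the torus into equal boxes whose side is about one tenth that of a marker. Flag the boxes whose empirical density exceeds $3/2$.

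With probability at least $1-Cne^{-ck}$, every box inside $\phi(V)$ is flagged and every flagged box meets $\phi(V)$. Choose a $\delta$-deformation $\phi'$ with these two properties, taking the identity if there is none. Estimate the density by $f\circ\phi'^{-1}$, normalized.

On this event, the image under $\phi$ of each marker contains a box and so meets $\phi'(V)$. Hence $\phi'^{-1}\circ\phi=\mathrm{id}+u$ sends each marker center to within $o(k^{-2})$ of a marker center. At each center, $u$ is therefore within $o(k^{-2})$ of a grid vector.

The Lipschitz constant of $u$ is at most $2\delta/(1-\delta)<1/4$. So this grid vector is the same for neighboring markers, and hence for all markers. Translation by it preserves the grid with its origin removed, which forces it to vanish modulo $\mathbb Z^d$. Thus $\phi'^{-1}\circ\phi$ moves no point by more than $Ck^{-2}$, and the risk is at most $C\{(\theta/k)^{p'}+|V|\}$.

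For $m<n/k$, the constant estimator 1 has risk at most $C(\theta^{p'}+|V|)$. Averaging over $m$ gives

$$\bar R_n(\{f\}^\delta;p')+n^{-p'/2}\le C\{\theta^{p'}/k+k^{2d+2}/n+n^{-p'/2}\}\le C\theta^{p'}k^{-1/2}.$$

This proves (a).

(b) By Assouad's lemma, $\hat f$ has quadratic risk at least $c\theta^2$ at some $f=1+b_\xi$. The unit ball of $C^s$ has uniform $\rho$-entropy at most $C\rho^{-d/s}$ [Kolmogorov and Tikhomirov (1959)]. The same bound holds for $\{f\}^{\delta,s}$ at radius $Ck\theta\rho$.

For densities bounded above and away from zero, a cover by $e^H$ balls of radius $\epsilon$ gives $R_m\le C(\epsilon^2+H/m)$ [Yang and Barron (1999)]. With $\rho=k^{-(1+s)/2}$ we obtain

$$\bar R_n(\{f\}^{\delta,s})+\frac{\log n}n\le C\theta^2\{k^{1-s}+k^{-d(s-1)/(2s)}\log n\}.$$

This proves (b). □

## APPENDIX

**PROOF OF LEMMA 7.** We use the chain argument of Boman (1982). Rescale $Q$ to $[0,1]^d$. For $m\ge5$, let generation $m$ consist of the cubes of side $2^{-m}$ whose centers lie in $2^{-m-1}\mathbb Z^d\cap Q$, at distance between $8\cdot2^{-m}$ and $16\cdot2^{-m}$ from $\partial Q$. The generations together cover the interior of $Q$. Let $P_W$ be the polynomial that attains $e(f,W)$, and let $P$ be that of the central cube of generation 5.

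Take $W$ of generation $m$. Project its center on $[t,1-t]^d$, and let $t$ increase in steps of $2^{-m-1}$ from the distance of the center to $\partial Q$ up to $16\cdot2^{-m}$. This gives a chain of at most 17 cubes of generation $m$, in which consecutive cubes share at least the proportion $2^{-d}$ of their volume.

If $m=5$, the chain ends at the central cube. If $m>5$, its last cube lies inside a cube of generation $m-1$. Call that cube, in either case, the parent $W^+$. Norms on polynomials of degree at most $\kappa$ are equivalent, and each cube occurs in boundedly many chains. Hence

$$\sum_m\alpha_m^2\le C\sum_We(f,W),\qquad\text{where}\quad\alpha_m^2=\sum_{W\text{ of generation }m}\|P_W-P_{W^+}\|_{L_2(W)}^2 .$$

Let $W$ be of generation $l$. Its descendants of generation $m$ lie in $CW$ and within $17\cdot2^{-m}$ of $\partial Q$, and they have bounded overlap. Their total volume is therefore at most $C2^{l-m}|W|$. On $CW$ we have

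$$|P_W-P_{W^+}|^2\le C|W|^{-1}\|P_W-P_{W^+}\|^2_{L_2(W)}.$$

Telescoping along parents gives

$$\Big(\sum_{W\text{ of generation }m}\|P_W-P\|_{L_2(W)}^2\Big)^{1/2}\le C\sum_{l\le m}2^{(l-m)/2}\alpha_l .$$

By Young's inequality,

$$e(f,Q)\le\sum_W\|f-P\|_{L_2(W)}^2\le C\sum_We(f,W).$$

Finally, classify the cubes by their generation modulo 3 and by the grid coordinates of their centers modulo 16. Any two cubes in one class satisfy the separation inequality, and there are boundedly many classes. A finite part of one class therefore has the required properties. □
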